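# When Is Incremental Learning of Road Networks Efficient? Cluster Degrees and Query Complexity in Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Afshar, Goodrich and Ozel gave a randomized incremental algorithm that learns a graph from distance queries. They bounded its cost in terms of a cluster degree, $d_{\max}$, which they conjectured to be small on road networks and similar graphs. We ask how slow the algorithm can be, and whether it needs a small $d_{\max}$ to be fast. Our results concern connected, unweighted graphs of bounded degree.

The worst-case expected number of queries is $n^2/2^{\sqrt{2\log_2 n}}$, up to polylogarithmic factors, and is attained on trees. On graphs of quadratic growth it is $\tilde\Theta(n^{3/2})$. On doubling graphs it is $\tilde O(n^{4/3})$, and no smaller exponent holds for all doubling constants. On planar doubling graphs it is $O(n\log^2 n)$, although $d_{\max}$ can be polynomial there. We also prove the conjecture in two models. With high probability, $d_{\max}=O(h\log n)$ for highway dimension $h$, and $d_{\max}=O(\log n/\log\log n)$ for volume-doubling graphs. The last bound is tight, and on those graphs the algorithm issues $\Theta(n\log n)$ queries in expectation.

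**2012 ACM Subject Classification** Theory of computation → Graph algorithms analysis; Theory of computation → Query learning

**Keywords and phrases** Graph Reconstruction, Road Networks, Graph Voronoi Diagrams, Randomized Incremental Algorithms

## 1 Introduction

We study the reconstruction of a hidden graph $G=(V,E)$ on $n$ known vertices by means of an oracle that reports shortest-path distances. Afshar, Goodrich and Ozel [2] proposed a simple method for this task, which we call the *incremental algorithm*. It inserts vertices as centers in random order and maintains slightly overlapping Voronoi cells around them. The cell of each new center is found by scanning the old cells that it meets.

The *cluster degree* $d_{\max}$ is the largest number of other cells that one cell intersects at any time during the run. The analysis in [2] gives $O(d_{\max}^2n\log n)$ expected queries, and experiments on 56 road networks suggest that $d_{\max}$ is logarithmic. No nontrivial bound on $d_{\max}$ is proved there, so the analysis does not yet give a guarantee for any class of graphs.

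We therefore ask about the cost directly. *How many queries can the incremental algorithm need, and is its efficiency really a matter of small cluster degree?* Road networks are variously modeled as planar, as doubling, as having quadratic growth, or as having low highway dimension. We find that the algorithm behaves very differently under these assumptions.

### 1.1 Related Prior Results

Kannan, Mathieu and Zhou [15] reconstruct bounded-degree graphs with $\tilde O(n^{3/2})$ expected queries, and Buraczewski and Gawrychowski [7] recently improved this to $n^{4/3+o(1)}$. Both choose centers adaptively, following Thorup and Zwick [20], to avoid large cells. Bounded-degree trees have query complexity $\Theta(n\log n)$; see [3]. Doubling graphs can be learned with $O(n\log n)$ expected queries using the spanner construction of Har-Peled and Mendel [12], since a spanner of stretch below 2 contains every edge. Our lower bounds are thus statements about the incremental algorithm and about random Voronoi diagrams, not about the reconstruction problem itself.

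For Poisson points in Euclidean space, Bern, Eppstein and Yao [4] showed that the expected maximum Delaunay degree in a cube of volume $n$ is $\Theta(\log n/\log\log n)$. Bonnet and Chenavier [6] refined this result, and Driemel, Har-Peled and Raichel [9] studied the expected size of random Voronoi diagrams on terrains. Finding a version of the theorem of [4] for graphs was proposed as future work in [2]. We know of no later analysis of the incremental algorithm.

### 1.2 Our Contributions

Table 1 lists our results. The graph classes are defined in Section 2.

**Table 1** Worst-case bounds for the incremental algorithm. All graphs have bounded degree, and $\lambda=2^{\sqrt{2\log_2 n}}$.

| Class | Expected $d_{\max}$ | Expected queries | Theorems |
|---|---|---|---|
| Volume doubling | $\Theta(\log n/\log\log n)$ | $\Theta(n\log n)$ | 3, 4 |
| Highway dimension $h$ | $O(h\log n)$ | $O(hn\log^2n)$ | 5 |
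| Doubling and minor-free | can be $\Omega(n^{1/5})$ | $O(n\log^2n)$ | 7, 13 |
| Doubling | can be $\Omega(n^{1/5})$ | $\tilde O(n^{4/3})$; can be $\Omega(n^{4/3-\varepsilon})$ for a doubling constant depending on $\varepsilon$ | 12, 13 |
| Quadratic growth | $\tilde\Theta(\sqrt n)$ | $\tilde\Theta(n^{3/2})$ | 11 |
| All graphs | $\tilde\Theta(n/\lambda)$ | $\tilde\Theta(n^2/\lambda)$ | 10 |

The last row shows that the algorithm always beats exhaustive search by more than any polylogarithmic factor, but on some trees by less than any polynomial factor. The third row shows that a small cluster degree is not necessary for efficiency. Planarity and doubling together make the algorithm quasilinear, although neither does so alone. The first row is a graph version of the Bern–Eppstein–Yao theorem, and its proof uses no Euclidean structure.

Section 2 fixes notation, and Section 3 describes the algorithm and its cells. Section 4 treats the cases in which the algorithm is efficient, and Section 5 treats the worst cases. Section 6 relates our bounds to the experiments in [2], and Section 7 concludes.

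## 2 Preliminaries

Graphs are connected, undirected and unweighted, with maximum degree $\Delta=O(1)$. We write $\delta$ for distance. For a vertex or set $X$ and a real $r\ge0$, let $B(X,r)$ be the set of vertices within distance $r$ of $X$. With $\Lambda=\Delta^2+1$, we have $|B(X,2)|\le\Lambda|X|$. Logarithms are binary, $n$ is large, and tildes hide polylogarithmic factors. Hidden constants may depend on $\Delta$, on the algorithm's threshold $g$, and on the constants defining a class.

- $G$ is *doubling* if every ball of radius $2r$ can be covered by $O(1)$ balls of radius $r$.
- $G$ is *volume doubling* [16] if $|B(v,2r)|\le c|B(v,r)|$ for a constant $c$, all $v$ and all $r>0$.
- $G$ has *quadratic growth* [5, 11] if $|B(v,r)|=O(r^2)$ for all $v$ and all $r\ge1$.
- $G$ is *minor-free* if it excludes a fixed minor. There is then a constant $\kappa$ such that each $i$-vertex simple minor of $G$ has at most $\kappa i$ edges [17].
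- Fix one shortest path between each pair of vertices. The *highway dimension* [1] is the least $h$ such that, for all $v$ and $r>0$, at most $h$ vertices suffice to hit all fixed paths of length greater than $r$ inside $B(v,4r)$.

In a volume-doubling graph, a subset of $B(a,R)$ with pairwise distances above $R/2^q$, for an integer $q\ge0$, has at most $c^{q+3}$ elements. Indeed, the balls of radius $R/2^{q+1}$ around its elements are disjoint subsets of $B(a,2R)$, and each covers $B(a,2R)$ after $q+3$ doublings. We call this the *packing bound*. It shows that volume doubling implies doubling.

**Centers and cells.** Let $a_1,\dots,a_n$ be a uniformly random ordering of $V$. The *centers* at time $i$ are $A_i=\{a_1,\dots,a_i\}$, and a set is *vacant* if it contains no center. For $a\in A_i$, define the Voronoi cell and, as in [15], the *padded cell*:
$$\mathrm{Vor}_i(a)=\{v:\delta(v,a)=\delta(v,A_i)\},\qquad F_i(a)=\{v:\delta(v,a)\le\delta(v,A_i)+1\}.$$
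By the triangle inequality, both are *star-shaped*: they contain all shortest paths from their members to $a$.

For distinct centers, write $a\sim b$ if $F_i(a)\cap F_i(b)\neq\emptyset$, and call a vertex of this intersection a *witness*. Let $D_i(a)$ be the number of centers $b\sim a$, and let $D^*=\max_{i,a}D_i(a)$. Two centers form a *Delaunay pair* if some ball contains both of them and no other center.

**Sampling.** Let $i\ge3$ and $p=i/n$. For $q\le2$ given distinct vertices and a given set $X$,
$$\Pr[\text{the $q$ vertices are in }A_i\text{ and $X$ is vacant}]\le p^q\exp(-p|X|/3),\tag{1}$$
since at least $i/3$ further centers must avoid $X$.

"With high probability" (w.h.p.) means with probability $1-O(n^{-3})$. Fix any family of $n^{O(1)}$ sets. By (1) and the Chernoff bound for sampling without replacement [13], the following hold w.h.p. at all times $i$: each vacant member has $O((n/i)\log n)$ vertices, and each member $X$ contains $O(p|X|+\log n)$ centers.

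Apply this to the family of all balls. For $v\notin A_i$, the ball $B(v,\delta(v,A_i)-1)$ is vacant. Hence, w.h.p., for all $i$ and $v$,
$$B(v,\delta(v,A_i)+1)\text{ has }O((n/i)\log n)\text{ vertices and }O(\log n)\text{ centers}.\tag{2}$$
The centers in this ball are exactly those whose padded cells contain $v$.

## 3 Algorithm

We recall the algorithm of [2], with a constant threshold $g\ge\Delta+1$.

**Algorithm 1** The incremental algorithm.

1. In step 1, query $a_1$ against all vertices and give it the cell $V$.
2. In step $i\ge2$, put the cells containing $a_i$ in a frontier. *Scan* each frontier cell once, by querying $\delta(a_i,v)$ for each of its vertices $v$.
   - If $\delta(a_i,v)\le\delta(v,A_{i-1})+1$, add $v$ to the cell of $a_i$, and add all unscanned old cells containing $v$ to the frontier.
   - If moreover $\delta(a_i,v)<\delta(v,A_{i-1})$, remove $v$ from all old cells.
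3. As soon as every cell has at most $g$ vertices, query all pairs within each cell and stop.

Let $C_i(a)$ be the cell of $a$ after step $i$, and let $Q_i$ be the number of queries in that step. The first two steps and the final search cost $O(n)$. For upper bounds we let the algorithm run for all $n$ steps. For lower bounds we use that it cannot stop before step $n/g$, because the cells cover $V$. The lower bounds count distinct queries, so they remain valid if answers are cached.

▶ **Lemma 1.**

*(a) For $s\le i$, we have $C_i(a_s)=\{v\in F_s(a_s):\delta(v,A_i)=\delta(v,A_s)\}$, and step $i$ scans exactly the old cells that meet $F_i(a_i)$. In particular, $\mathrm{Vor}_i(a)\subseteq C_i(a)\subseteq F_i(a)$ and $d_{\max}\le D^*$.*

*(b) If $\{a,b\}$ is a Delaunay pair at time $i$, then $C_i(a)\cap C_i(b)\ne\emptyset$. If also $a=a_i$, then step $i$ queries $a$ against all of $\mathrm{Vor}_i(b)$.*

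**Proof.** (a) We use induction on $i$, the case $i=1$ being clear. First we check that each edge $uv$ lies in a cell after step $i-1$. Let $s\le i-1$ be the last step at which the distance from $u$ or $v$ to the centers decreased, counting step 1 as a decrease. Say this happened for $v$. If $s>1$, then
$$\delta(a_s,u)\le\delta(a_s,v)+1\le\delta(v,A_{s-1})\le\delta(u,A_{s-1})+1.$$
Thus $u,v\in F_s(a_s)$, which also holds if $s=1$. By the choice of $s$, both lie in $C_{i-1}(a_s)$.

The test in step $i$ accepts exactly the vertices of $F_i(a_i)$. This set is connected, contains $a_i$, and has each of its edges in an old cell. The search therefore reaches all of it. The removal rule now gives the formula, and the inclusions follow.

(b) Let a ball centered at $w$ certify the pair. For $z$ on a shortest path from $w$ to $b$, the ball $B(z,\delta(z,b))$ lies inside the certifying ball. So every nearest center of $z$ is $a$ or $b$. The same holds on a shortest path from $w$ to $a$.

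Walk from $a$ to $w$ to $b$ along these paths. The quantity $\delta(z,b)-\delta(z,a)$ goes from positive to negative in steps of at most 2. If it is ever 0, the two Voronoi cells meet. Otherwise it takes both values $1$ and $-1$. At one of these two vertices, the nearest center is the earlier of $a$ and $b$, and by (a) that vertex lies in both cells.

If $a=a_i$, it follows that $C_{i-1}(b)\supseteq C_i(b)$ meets $F_i(a)$ and is scanned. ◀

The cells depend on the insertion order, whereas the padded cells depend only on the set $A_i$. We therefore apply the backwards analysis of [2, 18] to the padded cells.

▶ **Lemma 2.** *For $i\ge3$,*
$$\mathbb E\,Q_i\le\frac2i\,\mathbb E\sum_{a\in A_i}D_i(a)\,|F_i(a)|.\tag{3}$$
*If $D^*\le d$ w.h.p., the expected number of queries is $O(dn\log n)$. On every graph it is $\Omega(n\log n)$.*

**Proof.** Let $a=a_i$, and suppose the cell of $b$ is scanned. Then there is a vertex $w\in F_{i-1}(b)\cap F_i(a)$. On a shortest path from $w$ to $b$, take the first $z$ with $\delta(z,b)\le\delta(z,a)+1$. We have $z\in F_i(b)$. Either $z=w$, or the failure of the inequality at the preceding vertex gives $\delta(z,a)\le\delta(z,b)$. In both cases $z\in F_i(a)$, so $a\sim b$ at time $i$.

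Since $F_{i-1}(b)\subseteq F_i(b)\cup F_i(a)$, we obtain $Q_i\le\sum_{b\sim a}(|F_i(a)|+|F_i(b)|)$. Given $A_i$, the last center is uniform in $A_i$, which proves (3).

Next fix $v$, and let $b$ be its $t$-th closest vertex, with $\delta(v,b)\ge2$. If $b\in A_i$ and $v\in F_i(b)$, then $B(v,\delta(v,b)-2)$ is vacant, and it has at least $t/\Lambda$ vertices. By (1), the expected number of padded cells containing $v$ is at most
$$\Delta+1+\sum_{t\ge1}p\exp(-pt/(3\Lambda))=O(1).$$
Thus $\mathbb E\sum_a|F_i(a)|=O(n)$. The sum in (3) never exceeds $n^3$, so events of probability $O(n^{-3})$ are negligible. Hence $\mathbb EQ_i=O(dn/i)$.

Finally, for $i<n/g$, split $V\setminus A_i$ into $i$ parts, each contained in a cell. Step $i+1$ queries the whole part containing $a_{i+1}$. By convexity, that part has expected size at least $(n-i)/i$. Summing gives $\Omega(n\log n)$. ◀

## 4 Analysis of the Efficient Cases

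### 4.1 Volume-Doubling Graphs

We show that the neighbors of a center lie close to vacant balls at every scale up to the radius of its padded cell. This confines them to a region of small volume, in which many centers are unlikely to fall. The volume estimate (4) below is a discrete form of a standard argument for porous sets; see, e.g., [14].

▶ **Theorem 3.** *If $G$ is volume doubling, then $d_{\max}=O(\log n/\log\log n)$ w.h.p. Moreover $\mathbb EQ_i=O(n/i)$, so the expected number of queries is $\Theta(n\log n)$.*

**Proof.** Let $m$ be large, and suppose that $Y=\{b:b\sim a\}$ has at least $m$ elements at time $i$. Let $R=\max_{v\in F_i(a)}\delta(a,v)\ge1$. Then $Y\subseteq B(a,2R+1)$.

*Vacant balls near $Y$.* Let $s$ be an integer with $1\le s\le R/4$. We claim that each $b\in Y$ has a vertex $z_b$ with
$$\delta(b,z_b)\le12s\quad\text{and}\quad\delta(z_b,A_i)\ge4s-1.$$
Let $w$ witness $a\sim b$. If $\delta(b,w)\ge4s$, take $z_b\in F_i(b)$ at distance $4s$ from $b$. Otherwise $\delta(a,w)\le4s$ and $\delta(a,b)<8s$, and we take $z_b\in F_i(a)$ at distance $4s$ from $a$. Both choices exist because padded cells are star-shaped.

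The balls $B(z_b,s)$ lie in $B(Y,16s)\setminus B(Y,s)$. Choose a maximal disjoint subfamily. Each $z_b$ is within $2s$ of the center of a chosen ball, so the chosen balls cover $B(Y,s)$ when enlarged to radius $16s$. Enlarging multiplies each volume by at most $c^4$. Therefore
$$|B(Y,16s)|\ge(1+c^{-4})\,|B(Y,s)|.\tag{4}$$

*A small region containing $Y$.* Let $J$ be the largest integer with $c^{4J+12}\le m$, and put $\theta=(1+c^{-4})^{-J}$. Then $\theta=O(m^{-\gamma})$ for some $\gamma=\gamma(c)>0$.

Define $j$ by $16^j\le R<16^{j+1}$, and let $B^*=B(a,16^{j+2})$. This ball contains $B(Y,16^j)$. Since a ball of radius $1/2$ is a single vertex, $m\le|B^*|\le c^{4j+9}$, and so $j>J$. Applying (4) with $s=16^{j-J},\dots,16^{j-1}$ gives
$$|B(Y,16^{j-J})|\le\theta|B^*|.$$

Put $\rho=16^{j-J}/2$. For each pair $(a,j)$, fix in advance a maximal set $Z\subseteq B^*$ with pairwise distances above $\rho$. The packing bound gives $|Z|\le c^{4J+12}\le m$. Let $S$ be the union of those balls $B(z,\rho)$, $z\in Z$, that meet $Y$. Then $Y\subseteq S\subseteq B(Y,2\rho)$, so $|S|\le\theta|B^*|$.

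Take $u\in F_i(a)$ at distance $16^j$ from $a$. The ball $U=B(u,16^j/2)$ is vacant. It covers $B^*$ after ten doublings, so $|S|\le c^{10}\theta|U|$.

*Counting.* The pair $(S,U)$ is determined by $a$, $j$, $u$ and a subset of $Z$. There are thus at most $n^32^m$ possible pairs. At time $i$, the set $S$ contains at least $m$ centers and $U$ contains none. Hence the first $m$ vertices of $S\cup U$ in the random order all lie in $S$. For a fixed pair, this has probability at most $(|S|/|U|)^m$. We conclude that
$$\Pr[D^*\ge m]\le n^3(2c^{10}\theta)^m\le n^3m^{-\gamma m/2}$$
for large $m$. Taking $m$ to be a large multiple of $\log n/\log\log n$ proves the first assertion.

*Queries.* Fix $a$, and list the vertices as $v_1,v_2,\dots$ by distance from $a$. The term of $a$ in (3) counts pairs $(b,u)$ with $a,b\in A_i$, $b\sim a$ and $u\in F_i(a)$. At most $2t$ pairs of vertices have $v_t$ as their later member. Put $r=\delta(a,v_t)$, and first suppose $r\ge8$.

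If such a pair is counted, then $F_i(a)$ has a vertex $w$ at distance $\lfloor r/2\rfloor$ from $a$, and $\delta(w,A_i)>r/4$. Fix a cover of $B(a,r)$ by $O(1)$ balls of radius $r/8$ centered in $B(a,r)$. Each has at least $c^{-4}t$ vertices, and any that contains $w$ is vacant. By (1), the pair is counted with probability $O(p^2\exp(-\Omega(pt)))$. This bound also holds for $r<8$, since then $t=O(1)$.

The expected term of $a$ is therefore $\sum_tO(tp^2\exp(-\Omega(pt)))=O(1)$. Summing over all $a\in V$ and applying Lemma 2 completes the proof. ◀

▶ **Theorem 4.** *On the $\sqrt n\times\sqrt n$ grid, $d_{\max}=\Theta(\log n/\log\log n)$ w.h.p.*

**Proof.** The grid is volume doubling, so only the lower bound remains. Let $m=\lfloor\log n/(4\log\log n)\rfloor$, and choose $\Omega(n/m^2)$ disjoint copies of the box $[-m,4m]^2$. Call a box *good* if its first $m+1$ vertices in the random order are $a=(0,2m)$ and $b_x=(2x,0)$, for $0\le x<m$. The boxes are good independently, each with probability at least $(5m+1)^{-2(m+1)}\ge n^{-1/2-o(1)}$. So some box is good w.h.p.

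Consider the time at which the last of these vertices is inserted. The ball of radius $m+x$ around $(2x,m+x)$ lies in the box, and its only centers are $a$ and $b_x$. By Lemma 1(b), the cell of $a$ meets $m$ others. The algorithm has not stopped earlier: up to this time, $(0,m)$ is at distance at least $m$ from all centers, so some Voronoi cell has more than $m\ge g$ vertices. ◀

### 4.2 Graphs of Low Highway Dimension

▶ **Theorem 5.** *If $G$ has highway dimension $h$, then $d_{\max}=O(h\log n)$ w.h.p., and the expected number of queries is $O(hn\log^2n)$.*

**Proof.** Fix a vertex $a$. Let $H$ consist of $a$ and the hitting sets for the balls $B(a,4r)$, where $r=(4/3)^j\le n$ and $j\ge-1$. Then $|H|=O(h\log n)$.

We claim that $F_i(b)$ meets $H$ whenever $b\sim a$. Let $w$ be a witness, and put $\ell=\delta(w,b)$. If $\ell=0$, then $\delta(a,b)=1$ and $a\in F_i(b)$. Otherwise choose $r$ as above with $r<\ell\le4r/3$. The fixed path from $w$ to $b$ lies in $F_i(b)$. It also lies in $B(a,2\ell+1)\subseteq B(a,4r)$, so it meets $H$.

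It remains to count the padded cells meeting $H$. For this purpose, make each vertex a center independently with probability $p=i/n$. With probability at least $1/(n+1)$ there are exactly $i$ centers, and they are then distributed as $A_i$.

For each $x\in H$ in turn, go through the vertices by increasing distance from $x$, exposing their status, until a center is met. The exposed set $U$ contains at most $|H|$ centers. Then expose the rest of $B(U,2)$, which contains every center whose padded cell meets $H$.

The newly exposed statuses form an initial segment of an infinite sequence of independent trials with success probability $p$. Let $M=C(|H|+\log n)$ for a large constant $C$, and let $T=\lceil2M/p\rceil$. With probability $1-O(n^{-6})$, the first $T$ trials have more than $M$ successes and the first $\Lambda T$ trials have $O(M)$ successes. In that case $|U|<T$, so $B(U,2)$ contains $O(M)$ centers.

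Conditioning on the number of centers and taking a union bound over $a$ and $i$ gives $D^*=O(h\log n)$ w.h.p. Lemmas 1 and 2 finish the proof. ◀

### 4.3 Minor-Free Doubling Graphs

In this class individual degrees can be large, as Theorem 13 will show. We bound the largest cell and the average degree instead.

▶ **Lemma 6.** *If $G$ is doubling, then w.h.p. $|F_i(a)|=O((n/i)\log n)$ for all $i$ and all $a\in A_i$.*

**Proof.** For each $a$ and each $r=4,8,16,\ldots$ up to $n$, fix a cover of $B(a,2r)$ by $O(1)$ balls of radius $r/4$. If $v\in F_i(a)$ and $r\le\delta(a,v)<2r$, then $\delta(v,A_i)>r/2$. So any ball of this cover that contains $v$ is vacant.

Thus $F_i(a)\setminus B(a,3)$ lies in a vacant union of some of $O(\log n)$ fixed balls. There are only $n^{O(1)}$ such unions over all $a$, so w.h.p. each vacant one has $O((n/i)\log n)$ vertices. ◀

The next proof combines a sampling argument in the spirit of [8] with an observation from [15]: moving a center two steps toward a vertex removes the padding.

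▶ **Theorem 7.** *If $G$ is doubling and minor-free, the expected number of queries is $O(n\log^2n)$.*

**Proof.** Assign each vertex to its nearest center, breaking ties by a fixed order. The resulting parts are connected. The walk in the proof of Lemma 1(b) shows that the parts of a Delaunay pair are adjacent. Contracting the parts gives a minor of $G$, so there are at most $\kappa i$ Delaunay pairs at time $i$.

Put $(a,b)=(a_{i-1},a_i)$. Call an ordered pair of distinct vertices *free* if both lie in one ball that misses $A_{i-2}$. Then $(a,b)$ is free exactly when it is a Delaunay pair at time $i$. By symmetry, this has probability at most $2\kappa/(i-1)$.

Suppose $a\sim b$ with witness $w$, and $\delta(a,b)>4$. Then $r=\delta(w,A_i)\ge2$. Move $a$ and $b$ two steps toward $w$ along shortest paths. The resulting vertices are distinct and lie in the vacant ball $B(w,r-1)$, so they form a free pair.

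Given $A_{i-2}$, all ordered pairs of distinct remaining vertices are equally likely to be $(a,b)$, and each free pair arises in this way from at most $\Lambda^2$ of them. Adding the probability that $\delta(a,b)\le4$, we get
$$\Pr[a_{i-1}\sim a_i]\le\frac{2\kappa\Lambda^2}{i-1}+\frac{\Lambda^2}{n-1}=O(1/i).$$
Hence $\mathbb E\sum_aD_i(a)=i(i-1)\Pr[a_{i-1}\sim a_i]=O(i)$. By (3) and Lemma 6, $\mathbb EQ_i=O((n/i)\log n)$, and we sum over $i$. ◀

## 5 Worst-Case Results

Our first two lower bounds use a set of vertices that is among the near neighbors of every vertex. A lone center in this set keeps a constant fraction of the graph in its cell, and that cell is scanned repeatedly.

▶ **Lemma 8.** *Let $\emptyset\ne H\subseteq V$ and $g\le k\le n/100$. Suppose each vertex $v$ has a ball $X_v$, centered at $v$, with $H\subseteq X_v$ and $|X_v|\le k$. Then, with probability $\Omega(|H|/k)$, we have $d_{\max}=\Omega(n/k)$ and the algorithm issues $\Omega(n^2/k)$ queries.*

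**Proof.** Let $t=\lfloor n/(20k)\rfloor$. The algorithm performs at least $2t$ steps. Consider the event that $A_{2t}\cap H$ is a single center $b$, and that $b\in A_t$. Its probability is at least
$$\frac{t|H|}{n}\left(1-\frac{2tk}{n-1}\right)=\Omega(|H|/k).$$
Condition on this event, on $b$, and on its position. The other $2t-1$ centers form a uniformly random sequence of distinct vertices of $V\setminus H$.

Call $v$ *clear* if $X_v\cap A_{2t}\subseteq\{b,v\}$. A fixed vertex fails to be clear with probability at most $2tk/(n-k-1)\le1/9$. The same bound holds for each of $a_{t+1},\dots,a_{2t}$. By Markov's inequality, with probability at least $5/9$, at least half of all vertices and at least half of these $t$ centers are clear.

In that case there are at least $n/2-2t\ge n/3$ clear vertices outside $A_{2t}$. They all belong to $\mathrm{Vor}_i(b)$ for $t\le i\le2t$. Each clear center $a_s$ with $t<s\le2t$ forms a Delaunay pair with $b$ at times $s$ and $2t$. By Lemma 1(b), $d_{\max}\ge t/2$ and there are at least $tn/6$ queries. ◀

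We apply the lemma to trees with a root $o$, taking $H=B(o,\rho)$ and $X_v=B(v,\operatorname{depth}(v)+\rho)$. If $x$ is the lowest common ancestor of $u$ and $v$, then
$$u\in X_v\iff\operatorname{depth}(u)\le2\operatorname{depth}(x)+\rho.\tag{5}$$
In particular, replacing $v$ by a descendant can only enlarge $X_v$.

### 5.1 Arbitrary Bounded-Degree Graphs

The upper bound depends on how many vertices can have a given vertex among their $K$ nearest neighbors. In a fixed Euclidean space the answer is $O(K)$ [19], while in general metrics there is no bound. For bounded-degree graphs we obtain $K^{(1/2+o(1))\log K}$.

▶ **Lemma 9.** *Let $K\ge2$ and $\ell=\lceil\log K\rceil+1$. For every vertex $a$, the set $W=\{v:|B(v,\delta(v,a))|\le K\}$ satisfies*
$$|W|\le\Delta\cdot2^{\frac12\log^2(8K\ell)}.$$

**Proof.** If $u$ is on a shortest path from $v$ to $a$, then $B(u,\delta(u,a))\subseteq B(v,\delta(v,a))$. So $W$ is star-shaped. Let $s_t$ count its vertices at distance $t$ from $a$. Then $s_1\le\Delta$, and $s_t=0$ for $t\ge K$.

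Every vertex of $W$ at distance between $t$ and $2t$ from $a$ lies in $B(u,t)$ for some $u\in W$ at distance exactly $t$ from $a$. Hence
$$s_t+s_{t+1}+\dots+s_{2t}\le Ks_t.\tag{6}$$
The interval $[(2-1/\ell)t,2t]$ contains more than $t/\ell$ integers. One of them, $t'$, therefore has $s_{t'}\le K\ell s_t/t$.

Iterate this choice from $t_0=1$ to obtain $t_1,\dots,t_\ell$. We have $t_j\ge(2-1/\ell)^j\ge2^{j-1}$, so $t_\ell\ge K$. With $x=\log(2K\ell)$, we also have $s_{t_{j+1}}\le2^{x-j}s_{t_j}$. Thus
$$s_{t_j}\le\Delta\,2^{jx-j(j-1)/2}\le\Delta\,2^{(x+1/2)^2/2}.$$
The intervals $[t_j,2t_j]$ with $j<\ell$ cover $[1,K]$. By (6),
$$|W|\le1+K\ell\Delta\,2^{(x+1/2)^2/2}\le\Delta\,2^{(x+2)^2/2},$$
as claimed. ◀

▶ **Theorem 10.** *Let $\lambda=2^{\sqrt{2\log n}}$. On every bounded-degree graph, $d_{\max}=O(n\log^2n/\lambda)$ w.h.p., and the expected number of queries is $O(n^2\log^3n/\lambda)$. For every large $n$, there is an $n$-vertex tree of maximum degree 3 on which $\mathbb Ed_{\max}=\Omega(n/(\lambda\log^2n))$ and the expected number of queries is $\Omega(n^2/(\lambda\log^2n))$.*

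**Proof.** For the upper bounds, assume (2). If $i<n\log^2n/\lambda$, it suffices that $D_i(a)<i$.

For larger $i$, the balls in (2) have at most $K=O(\lambda/\log n)$ vertices. So $F_i(a)$ is contained in the set $W$ of Lemma 9. Here $\ell=O(\sqrt{\log n})$, and thus $8K\ell\le\lambda/8$ for large $n$. It follows that
$$|F_i(a)|\le\Delta\,2^{(\log\lambda-3)^2/2}=O(n/\lambda^3).$$
Each vertex lies in at most $K$ padded cells, so $D_i(a)\le K|F_i(a)|=O(n/\lambda^2)$. Lemmas 1 and 2 give both upper bounds.

For the lower bounds, let $m=\lceil\sqrt{2\log n}\,\rceil$. For $0\le j<m$, a *block of type $j$* is a complete binary tree of height $m-j$, with a path hung from each leaf to bring the total height to $4m2^j$. Every block has at most $5m2^m$ vertices.

Start with a block of type 0. For $j<m-1$, make each leaf of a type-$j$ block the root of a new type-$(j+1)$ block. The resulting tree has $2^{m(m+1)/2}\ge n$ leaves. Blocks of type $j$ begin at depth $\tau_j=4m(2^j-1)$ and end at depth $2\tau_j+4m$.

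Take $\rho=m$, so that $2^m\le|H|<2^{m+1}$. To bound $|X_v|$ we may assume that $v$ is a leaf. If $u\in X_v$ is not on the path from the root to $v$, its lowest common ancestor with $v$ is a branching vertex of some block, say of type $j$. That vertex has depth less than $\tau_j+m$. By (5), $u$ has depth less than $2\tau_j+3m$, so it lies in the same block. Thus $X_v$ is contained in the $m$ blocks on the path to $v$, and $|X_v|\le5m^22^m$.

Keep only the $n$ vertices closest to the root. They form a subtree containing $H$. Now apply Lemma 8 with $k=5m^22^m=\Theta(\lambda\log n)$ and $|H|/k=\Omega(1/\log n)$. ◀

### 5.2 Graphs of Quadratic Growth

▶ **Theorem 11.** *If $G$ has quadratic growth, then $d_{\max}=O(\sqrt n\log n)$ w.h.p., and the expected number of queries is $O(n^{3/2}\log^2n)$. For every large $n$, there is an $n$-vertex subtree of the square grid on which, with probability $\Omega(1)$, we have $d_{\max}=\Omega(\sqrt n)$ and the algorithm issues $\Omega(n^{3/2})$ queries.*

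**Proof.** By (2), every vertex is within distance $r=O((n/i)\log n)$ of $A_i$. All centers $b\sim a$ then lie in $B(a,2r+2)$. This ball has $O(r^2)$ vertices, so w.h.p. it has $O((n/i)\log^2n)$ centers. Together with $D_i(a)<i$, this gives $D^*=O(\sqrt n\log n)$. Lemmas 1 and 2 give the upper bounds.

For the lower bound, take the infinite binary tree and replace each edge between levels $j-1$ and $j$ by a path of length $2^j$. Call the result $T$. Its branching vertices of level $j$ have depth $2^{j+1}-2$.

To draw $T$ in the grid, put the root at the origin. Number the paths ending at level $j$ by $q=0,\dots,2^j-1$, so that the children of path $q$ are $2q$ and $2q+1$. Path $q$ takes one step east if $q$ is even and one step north if $q$ is odd. It then takes $q$ steps north, and all its remaining steps east.

Inductively, its ordinate after $1+s$ steps is $q+\min(q,s)$, and it ends at ordinate $2q$. Vertices of equal depth therefore have distinct ordinates. Since depth equals the sum of the coordinates, $T$ is a subgraph of the grid. In particular, $T$ and its subtrees have quadratic growth.

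A branching vertex of level $j$ has $2^e$ descendants at distance $t\ge1$, where $e$ is least with $2^{j+1}(2^e-1)\ge t$. This number lies between $t/2^{j+1}$ and $2+t/2^j$. So the $n$ vertices closest to the root form a subtree of depth $O(\sqrt n)$, and $\rho=\lceil n^{1/4}\rceil$ gives $|H|=\Theta(\sqrt n)$.

For $v$ in this subtree, move down in $T$ to a branching vertex of level $J$, where $2^J=O(\sqrt n)$. By (5), each member of $X_v$ is an ancestor of that vertex, or lies at most $2^{j+1}+\rho$ below its branching ancestor of some level $j\le J$. Hence
$$|X_v|=O\Big(\sum_{j=0}^J\big(2^j+\rho+\rho^2/2^j\big)\Big)=O(\sqrt n).$$
Lemma 8 applies with $k=\Theta(\sqrt n)$. ◀

### 5.3 Doubling Graphs

▶ **Theorem 12.** *If $G$ is doubling, the expected number of queries is $\tilde O(n^{4/3})$.*

**Proof.** We bound the number $P_i$ of pairs $a\sim b$ at time $i$, assuming the high-probability events of Section 2. Witnesses that are themselves centers account for $O(i)$ pairs.

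For each $r=1,2,4,\dots$, consider the witnesses $w$ with $r\le\delta(w,A_i)<2r$. Let $Z$ be a maximal set with pairwise distances above $r/4$, so that the balls $B(z,r/4)$, $z\in Z$, cover $V$. If one of these balls contains such a witness, it is vacant and has $\tilde O(n/i)$ vertices. By (2), each of them witnesses $O(\log^2n)$ pairs.

The pairs in question consist of centers in $B(z,3r)$. If there are $N_z$ such centers, the witnesses of this scale in $B(z,r/4)$ account for at most
$$\min\{N_z^2,\tilde O(n/i)\}\le N_z\cdot\tilde O(\sqrt{n/i})$$
pairs. By doubling, each center lies in $O(1)$ of the balls $B(z,3r)$, so $\sum_zN_z=O(i)$. Summing over the scales gives $P_i=\tilde O(\sqrt{ni})$.

We also have $P_i\le i^2$. By (3) and Lemma 6, $\mathbb EQ_i=\tilde O(\min\{n,(n/i)^{3/2}\})$. Splitting the sum at $i=n^{1/3}$ gives the result. ◀

Our last examples consist of dense towns joined by sparse roads. The second adapts the classical arrangement of points near two skew lines, whose Delaunay triangulation has quadratic size; see, e.g., [10].

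▶ **Theorem 13.**

*(a) There is an infinite family of subgraphs of the square grid, with bounded doubling constant, on which $\mathbb Ed_{\max}=\Omega(n^{1/5})$.*

*(b) For every $\varepsilon>0$, there is an infinite family of graphs, with degree and doubling constant bounded in terms of $\varepsilon$, on which the expected number of queries is $\Omega(n^{4/3-\varepsilon})$.*

**Proof.** Fix integers $d\ge1$, $d'\in\{0,d\}$ and $e\ge2$. For large $s$, put $L=ds$, and take the grid graph on the points
$$(x,y,z)\in\{0,\dots,s-1\}^d\times\{0,\dots,s-1\}^{d'}\times\{0,\dots,L\}.$$
Replace each edge by a path of length $\ell=2e\sigma$, where $\sigma$ is chosen below, and call the result the *backbone*. The *lower gates* are the points $(x,0,0)$, and the *upper gates* are the points $(0,y,L)$. Join each gate by an edge to a corner of its own *town*, an $e$-dimensional grid of side $\sigma$ with $k=\sigma^e$ vertices. A town lies within distance $\ell/2$ of its gate.

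The backbone has $\Theta(s^{d+d'+1}\sigma)$ vertices. Choose $\sigma$ with $\sigma^{e-1}=\Theta(s^{d+d'+1})$ so that this number is at most $k$. There are $N=s^d+s^{d'}$ towns, and $Nk\le n\le(N+1)k$.

The doubling constant depends only on $d$ and $e$. A ball of radius at most $20\ell$ meets $O(1)$ towns and subdivided edges, each of which is an isometric grid or path. For larger balls, note that every vertex is within $\ell$ of an original grid point, and that these points carry a scaled $L_1$ metric.

Consider a lower gate $(x,0,0)$ and an upper gate $(0,y,L)$. The point
$$w=\big(x,\;y,\;(L+\|x\|_1-\|y\|_1)/2\big)$$
is a backbone vertex, since $\ell$ is even. It is equidistant from these two gates and at least $\ell$ farther from every other gate. So some ball around $w$ contains both towns and misses all other towns.

For $N/2\le i\le N$, let $\mathcal E_i(x,y)$ be the event that, at time $i$, the backbone is vacant and these two towns contain exactly one center each. Then
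$$\Pr[\mathcal E_i(x,y)]\ge i(i-1)\Big(\frac kn\Big)^2\Big(1-\frac{3k}{n-i}\Big)^i=\Omega(1).$$
On this event the two centers form a Delaunay pair, and each has its whole town in its Voronoi cell. The algorithm is still running, since $N<n/g$.

(a) Take $(d,d',e)=(1,0,2)$. Drawing the towns outside the rectangular backbone gives a subgraph of the square grid. Here $\sigma=\Theta(s^2)$ and $n=\Theta(s^5)$. There is only one upper town, so the Delaunay pairs supplied by the events $\mathcal E_N$ share a center. Their expected number is $\Omega(s)=\Omega(n^{1/5})$, and Lemma 1(b) applies.

(b) Take $d'=d$ and $e=2d+2$. Then $\sigma=\Theta(s)$, $N=2s^d$ and $n=\Theta(s^{3d+2})$. Given $\mathcal E_i(x,y)$, the center in the lower town is $a_i$ with probability $1/i$. If it is, Lemma 1(b) shows that step $i$ queries all $k$ vertices of the upper town.

Sum over the $N^2/4$ pairs of towns and the $\Theta(N)$ values of $i$. The expected number of queries is
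$$\Omega(N^2k)=\Omega(nN)=\Omega\big(n^{1+d/(3d+2)}\big),$$
and the exponent tends to $4/3$ as $d$ grows. ◀

## 6 Comparison with Experimental Results and Future Work

In [2], the number of queries at step $i$ is fitted by a function close to $bn/i$, with $b\le2$ on every dataset. Theorem 3 proves this dependence on $n$ and $i$ for volume-doubling graphs. The measured cluster degrees grow roughly like $\log n$, which agrees with Theorem 5 for constant $h$. From such data, [2] predicts $O(n\log^3n)$ queries. Theorems 3 and 7, and Theorem 5 with constant $h$, each give a smaller bound under their assumptions.

Our lower bounds do not conflict with those measurements, and we have not tested which of our assumptions the datasets satisfy. They do limit how the conjecture can be formalized. The graphs of Theorem 13(a) are planar, doubling and of quadratic growth, so these three properties together do not force a polylogarithmic $d_{\max}$. On those graphs, $d_{\max}^2n\log n$ has expectation $\Omega(n^{7/5}\log n)$, while the expected number of queries is $O(n\log^2n)$.

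We do not know whether the bounds of Theorems 5 and 7 are tight, or what the largest possible cluster degree of a planar doubling graph is. Real road networks also have bridges and tunnels, so it would be useful to extend Theorem 7 to a model that allows many crossings. Theorem 13(b) shows that the minor-free assumption cannot simply be dropped.

## 7 Conclusions

We determined, up to polylogarithmic factors, the worst-case cluster degree and query complexity of the incremental algorithm on bounded-degree graphs and on graphs of quadratic growth. For doubling graphs, we showed that the worst-case exponent of the query complexity tends to $4/3$ as the doubling constant grows. The algorithm is quasilinear on bounded-degree graphs that are volume doubling, have polylogarithmic highway dimension, or are both doubling and minor-free. In the first two cases the cluster degree is small. In the third it can be polynomial, and the algorithm is efficient because its cells are small and their average degree is bounded in expectation.
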